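# Tight Welfare Bounds for Price Regulations under Private Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A government that may not pay subsidies can either forbid high prices or tax them. We determine how much welfare each instrument secures from a multi-product monopolist whose constant unit costs are private. Demand is known and welfare is total surplus. Prices clear the market, where indifferent customers may be rationed and free items may be left over. Customers request integer bundles, and $N$ is the largest total demand for one item type. In the worst case, the best price ceilings miss the efficient welfare by a factor $\Theta(\sqrt{\log N})$ for one item type and $\Theta(\log N)$ for two or more, even if violations may be taxed linearly. The best prohibition of any form loses a factor $\Theta(\log\log N)$. The best tax loses a factor $(1+o(1))\log^* N$, and explicit taxes on excess revenue attain this bound. The last two bounds hold for any number of item types and arbitrarily correlated costs. Finally, the loss is below 19 if the government may offer lotteries over prices, or if demand is smooth and revenue is concave in output.

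**Keywords:** Price regulation, private costs, taxes versus ceilings, social welfare approximation, multi-product pricing.

## 1 Introduction

In 2007 the European Union answered high roaming charges with ceilings on the prices for placing and receiving calls abroad. Grigoriev, van Loon and Uetz [14] modeled this policy as a three-level program. The government chooses a regulation, a producer chooses profit-maximizing prices, and customers accept or decline. In their experiments, taxing the violation of a given ceiling yielded more welfare than forbidding it. They suggested that taxation may be the better instrument, but left this as an observation that depends on their welfare function.

If the government knows the producer's costs, taxes are unnecessary. Ceilings equal to the unit costs then maximize total surplus, with ties broken in the government's favor. The comparison becomes meaningful when costs are private, as in the theory of regulation that starts with Baron and Myerson [5]. One rule must then work for many possible producers. We ask how close to efficiency such a rule can come, and answer this question for ceilings, for arbitrary prohibitions, and for arbitrary taxes.

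### 1.1 Model

A *market* consists of $m$ item types and $n$ customers. Customer $j$ requests a contract with demand vector $d_j\in\mathbb Z_+^m\setminus\{0\}$ and has valuation $b_j>0$. At item prices $p$ the contract costs $p\cdot d_j$. This is the pricing regime of [14] without entrance fees. Let $\bar b=\max_j b_j$. The *size* of the market is $N=\max_k\sum_j d_{jk}$, and we assume $N\ge3$. The market is publicly known. The vector $c\in\mathbb R_+^m$ of unit costs is known only to the producer.

**Definition 1.** *An* outcome *is a pair of prices $p\in[0,\bar b]^m$ and outputs $q\in[0,N]^m$ for which there is $w\in[0,1]^n$ such that*

- *$w_j=1$ if $p\cdot d_j<b_j$, and $w_j=0$ if $p\cdot d_j>b_j$;*
- *$\sum_j w_jd_{jk}\le q_k$ for every $k$, with equality if $p_k>0$.*

*An outcome with $q=0$ is an* exit.

This is market clearing with free disposal. It extends [14] in two respects: an indifferent customer may be served fractionally, and an item with price zero may be left over. Section 3.3 discusses both points. Define the gross benefit and the consumer surplus by

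$$B(q)=\max\Big\{\sum_j b_jw_j:\ \sum_j w_jd_j\le q,\ w\in[0,1]^n\Big\},\qquad S(p)=\sum_j(b_j-p\cdot d_j)^+,$$

for $q,p\in\mathbb R_+^m$. Linear programming duality gives $B(q)=\min_{p\ge0}\,(p\cdot q+S(p))$, and the minimum is attained in $[0,\bar b]^m$. By complementary slackness, a pair $(p,q)$ in the stated ranges is an outcome exactly if $p$ attains this minimum. Hence:

- **(M1)** The outcomes form a compact set, and every $q\in[0,N]^m$ occurs in one of them.
- **(M2)** $B$ is continuous and concave with $B(0)=0$. Every outcome $(p,q)$ satisfies $B(q')\le B(q)+p\cdot(q'-q)$ for all $q'$.

The *profit* of an outcome is $(p-c)\cdot q$. Its *social welfare* is profit plus consumer surplus,

$$G(q)=B(q)-c\cdot q .$$

As in [14], tax payments are transfers and do not enter welfare. Welfare is at least profit. Weak duality gives $G(q)\le S(c)$ for all $q\in\mathbb R_+^m$. Equality holds at the *efficient output* $q^*$, the sum of all $d_j$ with $b_j>c\cdot d_j$. We write $\mathrm{OPT}(c)=G(q^*)$.

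A *tax* is a lower semicontinuous function $T$ from outcomes to $[0,\infty]$ that vanishes on exits. The producer chooses an outcome that maximizes his *payoff* $(p-c)\cdot q-T(p,q)$. We denote the resulting welfare by $W_T(c)$. It is nonnegative, because he can exit. The unregulated market $T=0$ has welfare $W_0(c)$. All our bounds hold however the producer breaks ties.

Two subclasses of taxes are of interest. A *law* takes only the values $0$ and $\infty$, so it is a set of permitted outcomes. A *ceiling regulation* is the roaming policy studied in [14],

$$T(p,q)=\sum_k\tau_k\,(p_k-\alpha_k)^+\,q_k, \tag{1}$$

with ceilings $\alpha_k\ge0$, tax levels $\tau_k\in[0,\infty]$, and $\infty\cdot0=0$. A ceiling with $\tau_k=\infty$ is *strict*.

**Definition 2.** *The* loss *of a class of regulations is the supremum of $\mathbb E[\mathrm{OPT}(c)]/\sup_T\mathbb E[W_T(c)]$, where $T$ ranges over the class. The outer supremum is over all markets with at most $m$ item types and size at most $N$, and all finitely supported distributions of $c$ with $\mathbb E[\mathrm{OPT}(c)]>0$.*

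We bound the loss by two kinds of certificates.

- **(U)** Suppose that regulations $T_i$ and weights $\mu_i\ge0$, depending only on the market, satisfy $\sum_i\mu_iW_{T_i}(c)\ge\mathrm{OPT}(c)$ for all $c$. Then the loss in this market is at most $\sum_i\mu_i$. A government without a prior gets the same guarantee in expectation by drawing $T_i$ with probability proportional to $\mu_i$.
- **(L)** Suppose that costs $c_1,\dots,c_K$ satisfy $\sum_iW_T(c_i)/\mathrm{OPT}(c_i)\le A$ for every $T$ in the class. Then the loss is at least $K/A$. To see this, give $c_i$ probability proportional to $1/\mathrm{OPT}(c_i)$.

The condition $T\ge0$ is essential, since paying the producer the consumer surplus yields full efficiency [18]. Regulation without any transfers is studied in [1, 2, 17]. Closest to our model are Wei and Zou [19], who allow taxes but no subsidies. For one item type with smooth demand and concave revenue, they characterize when intervention is useful and give conditions under which a progressive price cap is optimal. Guo and Shmaya [15] minimize additive regret with subsidies allowed. Bergemann, Heumann and Morris [7] obtain ratio guarantees for one product by paying the producer a share of the gross benefit. We use such a share as one ingredient, but our payment must be covered by sales revenue.

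The model is also related to gains from trade. A fixed price secures no constant fraction of them [8], and its loss is logarithmic in the inverse probability of efficient trade [10]. Bayesian mechanisms do secure a constant fraction [11], and even one half in multidimensional markets [6]. Those results do not confine the government to taxing a producer who posts item prices. Offers from a restricted price set are studied in [12], for a welfare measure that includes the seller's endowment. The benefit of withholding money in dominant-strategy trade is studied in [4]. We are not aware of earlier tight bounds for the three classes defined above.

### 1.2 Our results

We determine the loss of every class. Here $\log^*N$ is the number of times that $\ln$ must be applied to $N$ to reach a value of at most 1. All hidden constants are independent of $m$ and $n$.

| Instrument | Loss | Theorem |
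|---|---|---|
| Ceiling regulations, $m=1$ | $\Theta(\sqrt{\log N})$ | 3 |
| Ceiling regulations, $m\ge2$ | $\Theta(\log N)$ | 4 |
| Laws, any $m$ | $\Theta(\log\log N)$ | 2 |
| Taxes, any $m$ | $(1+o(1))\log^*N$ | 1 |

Thus taxes can beat every law by an unbounded factor, which confirms the suggestion of [14] for private costs. The form of the tax matters. With two item types, as in the roaming problem, the linear tax (1) has the same order of loss as no regulation at all.

Section 5 gives two settings with loss below 19. In the first, the producer chooses from a menu of lotteries over outcomes (Theorem 5). In the second, demand is smooth and revenue is concave, and one ordinary tax suffices (Theorem 6). Neither regulation uses a distribution of costs.

## 2 Price Regulation by Tax

We first find outputs that combine high welfare with some profit. We then design a tax under which the producer generates almost as much welfare as these outputs do. In all upper bounds we fix $c$ with $\mathrm{OPT}(c)>0$ and, for the analysis only, measure money so that $\mathrm{OPT}(c)=1$.

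### 2.1 Scaling the Efficient Output

We reduce all efficient quantities in the same proportion. Such reductions are familiar from Ramsey pricing [3]. Dual prices for scaled capacities were used for profit maximization by Cheung and Swamy [9].

Let $g(s)=G(sq^*)$ for $s\in[0,1]$. This function is concave, with $g(0)=0$ and maximum $g(1)=1$, so it is nondecreasing. Call $s\in(0,1)$ *regular* if $g$ is differentiable at $s$. All but countably many points are regular.

If $(p,sq^*)$ is an outcome, then $(p-c)\cdot q^*$ is a supergradient of $g$ at $s$, by (M2). The profit of this outcome is therefore nonnegative when $s<1$. At a regular point it equals
$$\pi(s)=s\,g'(s).$$
Let $\Pi$ be the largest profit of any outcome, so that $\pi(s)\le\Pi\le W_0(c)\le1$. Since $g'(s)=\pi(s)/s$, integration gives

$$1-g(a)\le\Pi\ln(1/a)\qquad(0<a\le1). \tag{2}$$

For $s\le1/N$, all coordinates of $sq^*$ are at most 1. The constraints $w_j\le1$ in the definition of $B(sq^*)$ are then redundant, so $g$ is linear on $[0,1/N]$. Consequently,

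$$g(1/N)\le\Pi,\qquad g(s)\le Ns\quad(0\le s\le1/N). \tag{3}$$

Together, (2) and (3) give a logarithmic bound of the kind known from profit maximization [9, 16]:

$$(1+\ln N)\,W_0(c)\ge\mathrm{OPT}(c). \tag{4}$$

Now fix $t\ge6$ and put
$$L=\log^*N,\qquad t_1=t,\qquad t_{i+1}=e^{t_i},\qquad\theta_i=t_i^{-4}.$$
Then $t_{L+1}\ge N$. Also $t_{i+1}\ge5t_i$, which gives $\sum_{i\ge1}1/t_i\le5/(4t)$.

**Definition 3.** *A regular point $s$ is* profitable at level $i\in\{1,\dots,L\}$ *if $\theta_{i+1}<s<\theta_i$ and $\pi(s)\ge t_i^{-2}$. Let $\bar s$ be the supremum of all profitable points, or $0$ if there are none, and let $\gamma=g(\bar s)$.*

No point to the right of $\bar s$ is profitable. On the part of $(\theta_{i+1},\theta_i)$ to the right of $\bar s$, the function $g$ therefore increases by at most $t_i^{-2}\ln(1/\theta_{i+1})=4/t_i$. By (3), $g(\theta_{L+1})\le1/t_{L+1}$. Summing gives $g(\theta_1)-\gamma\le5/t$. Adding (2) with $a=\theta_1$ yields the following lemma.

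**Lemma 1.** *For every $t\ge6$, we have $4\Pi\ln t+\gamma\ge1-5/t$.*

### 2.2 Taxing Excess Revenue

For each level $i$, let $\varepsilon_i=t_i^{-2}$, so that $\theta_i=\varepsilon_i^2$. The producer may keep his revenue up to the amount

$$r_i(q)=\varepsilon_iB(q)+(1-\varepsilon_i)\,\theta_iB(q/\theta_i),$$

and pays the excess $T_i(p,q)=(p\cdot q-r_i(q))^+$ as tax. A tax bill is computed by solving two linear programs.

The first term of $r_i$ gives the producer a small share of the gross benefit. The second term reimburses his costs without knowing them. Indeed, $\theta_iB(q/\theta_i)$ covers the cost of every output $sq^*$ with $s\le\theta_i$, but never exceeds the cost of any output by more than $\theta_i$.

Formally, his payoff under $T_i$ is

$$\min\big\{(p-c)\cdot q,\ \ \varepsilon_iG(q)+(1-\varepsilon_i)\,\theta_iG(q/\theta_i)\big\}. \tag{5}$$

Let $s$ be profitable at level $i$, and consider an outcome with output $sq^*$. The first term of (5) is $\pi(s)\ge\varepsilon_i$. The second is at least $\varepsilon_ig(s)$, because $g(s/\theta_i)\ge0$. So the producer can secure a payoff of $\varepsilon_ig(s)$.

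At the output $q$ that he actually chooses, (5) is at most $\varepsilon_iG(q)+\theta_i$. It follows that
$$W_{T_i}(c)\ge g(s)-\varepsilon_i\ge g(s)-1/t.$$
This argument does not require $q$ to be a multiple of $q^*$, which is why the number of item types plays no role.

We take the supremum over all profitable points and apply Lemma 1. Since all terms are nonnegative,

$$4\ln t\cdot W_0(c)+\sum_{i=1}^LW_{T_i}(c)\ge1-6/t .$$

With $t=6(L+1)$, certificate (U) bounds the loss of taxes by

$$(1+1/L)\big(L+4\ln(6L+6)\big)=\log^*N+O(\log\log^*N). \tag{6}$$

### 2.3 A Matching Lower Bound

All our lower bounds for one item type come from the following family.

**Definition 4.** *A* block market *is given by integers $1=Q_0<Q_1<\dots<Q_K=N$, positive numbers $R_0,\dots,R_K$, and numbers $\Delta_i\ge R_i/Q_{i-1}$ for $1\le i\le K$. Put $c_K=1$ and $c_{i-1}=c_i+\Delta_i$. There are $N$ customers, each with demand 1. Block $0$ is $\{1\}$, and block $i\ge1$ is $\{Q_{i-1}+1,\dots,Q_i\}$. Customer $j$ in block $i$ has valuation $b_j=c_i+R_i/j$. For $1\le i\le K$, the producer of* type $i$ *has cost $c_i$.*

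The valuations decrease in $j$, and those of block $i\ge1$ lie strictly between $c_i$ and $c_{i-1}$. Every outcome satisfies $p\le b_{\lceil q\rceil}$ if $q>0$, and $p\ge b_{\lfloor q\rfloor+1}$ if $q<N$. Write $\mathrm{OPT}_i=\mathrm{OPT}(c_i)$, and let $H_i$ be the sum of $1/j$ over block $i$. The following facts are immediate.

- **(B1)** The profit of type $i$ is at most $R_i$ if $q>Q_{i-1}$, and it is negative if $q>Q_i$.
- **(B2)** $\mathrm{OPT}_0=R_0$ and $\mathrm{OPT}_i=\mathrm{OPT}_{i-1}+\Delta_iQ_{i-1}+R_iH_i$. If $h\le i$ and $q\le Q_h$, then type $i$ generates welfare at most $\mathrm{OPT}_h+(c_h-c_i)Q_h$.
- **(B3)** If $Q_i=2^aQ_{i-1}$ for an integer $a\ge1$, then $a/2\le H_i\le a$.

For taxes, choose all $R_i$ and $\Delta_i$ equal to 1, and let $Q_i=2^{a_i}Q_{i-1}$ with $a_i=2K^2(K+1)Q_{i-1}$. Fix any tax, and let $q_i$ be the output chosen by type $i$. No valuation exceeds $c_i$ by more than $K+1$. If $q_i\le Q_{i-1}$, the welfare of type $i$ is therefore at most
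$$(K+1)Q_{i-1}\le H_i/K^2\le\mathrm{OPT}_i/K^2 .$$

At most one type has $q_i>Q_{i-1}$. Suppose that two types $i<l$ do. Type $i$ has nonnegative payoff, so type $l$ could earn at least $(c_i-c_l)q_i>1$ by copying his outcome. But by (B1), the payoff of type $l$ is at most 1, a contradiction.

Certificate (L) thus holds with $A=1+1/K$, and the loss exceeds $K-1$.

It remains to bound the size. We have $Q_i\le\exp(4K^3Q_{i-1})$, so the numbers $y_i=8K^3Q_i$ satisfy $y_i\le e^{y_{i-1}}$. Hence $\log^*Q_K\le K+\log^*(8K^3)$. For a given size bound $N$, we may therefore take $K=\log^*N-O(\log^*\log^*N)$. Combined with (6), this proves:

**Theorem 1.** *For any number of item types, the loss of taxes is $\log^*N\pm O(\log\log^*N)$. The upper bound is attained by one of the regulations $0,T_1,\dots,T_L$, and this list does not depend on the distribution of costs.*

## 3 Price Regulation by Law

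A law cannot reduce the profit of an outcome that it permits. We show that the best law has doubly logarithmic loss.

### 3.1 Linking Revenue to Consumer Surplus

For every $\theta\in\{1/2,1/4,\dots\}$ with $\theta>1/(16\ln N)$, consider the law that permits $(p,q)$ exactly if

$$p\cdot q\le\theta B(q/\theta)+10\,\theta S(p). \tag{7}$$

If $\Pi>1/32$, then $W_0(c)>1/32$. So assume $\Pi\le1/32$.

By (3), the interval on which $g\ge1/2$ is contained in $[1/N,1]$. The integral of $g'$ over this interval is $1/2$. Points with $\pi(s)<1/(4\ln N)$ contribute at most $1/4$ to it. Points with $g'(s)<4$ contribute at most
$$\int_0^1\min\Big\{4,\frac1{32s}\Big\}\,ds=\frac{1+\ln128}{32}<\frac15 .$$
Hence some regular point $s$ has $g(s)\ge1/2$, $g'(s)\ge4$ and $\pi(s)\ge1/(4\ln N)$. One of our values $\theta$ satisfies $2\theta\le\pi(s)<4\theta$. For this value, $s\le\pi(s)/4<\theta$.

An outcome $(p,q)$ with $q=sq^*$ has $S(p)=g(s)-\pi(s)>2/5$. It is permitted by (7), since
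$$p\cdot q-\theta B(q/\theta)=\pi(s)-\theta g(s/\theta)<4\theta<10\,\theta S(p).$$
The outcome $(p',q')$ chosen by the producer is also permitted, and is at least as profitable. Therefore
$$2\theta\le(p'-c)\cdot q'\le\theta G(q'/\theta)+10\,\theta S(p')\le\theta+10\,\theta S(p').$$
Its welfare is thus at least $S(p')\ge1/10$. By (U), the loss of laws is at most $32+10\log_2(16\ln N)$.

### 3.2 A Matching Lower Bound

Take the block market with $R_i=4^{-i}$, $\Delta_i=R_i/Q_{i-1}$ and $Q_i=2^{8^i}Q_{i-1}$. By (B3), $2^{i-1}\le R_iH_i\le2^i$, so $\mathrm{OPT}_i\ge2^{i-1}$. For all $h$ and $i$ we have
$$(c_h-c_i)Q_h\le\sum_{l>h}R_l\le R_h/3 .$$

This has two consequences. First, if $h\le i$ and $q\le Q_h$, then (B2) bounds the welfare of type $i$ by
$$\sum_{l\ge0}R_l+\sum_{l=1}^h2^l<2^{h+1}.$$
Second, if $q>Q_h$, then $\lceil q\rceil$ lies in a block $l>h$. The profit of every type is then at most $R_l+R_l/3\le R_h/3$.

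Fix a law. Let $h\ge1$ be the least index for which it permits an outcome with $Q_{h-1}\le q<Q_h$. Let $h=K+1$ if there is none.

That outcome gives every type $i\ge h$ a profit of at least $R_h\,q/(\lfloor q\rfloor+1)\ge R_h/2$. These types therefore choose outputs of at most $Q_h$. A type $i\le h-2$ chooses $q\le Q_i<Q_{h-1}$ by (B1), and hence $q<1=Q_0$ by the choice of $h$. Counting 1 for type $h-1$, we obtain
$$\sum_i\frac{W_T(c_i)}{\mathrm{OPT}_i}\le\sum_{i\ge1}\frac{2}{2^{i-1}}+1+\sum_{i\ge h}\frac{2^{h+1}}{2^{i-1}}\le13 .$$
The loss is at least $K/13$, while $\log_2N\le8^{K+1}$. This gives the following theorem.

**Theorem 2.** *For any number of item types, the loss of laws is $\Theta(\log\log N)$.*

### 3.3 Dependence on the Model

The unbounded gap between laws and taxes persists with the customers and the welfare function of [14].

First, suppose that every indifferent customer accepts her whole contract and that nothing is left over. Our lower-bound proofs, including those in Section 4, apply unchanged. Each deviation that they use is either a permitted outcome or an outcome of this restricted kind.

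For $m=1$, the loss of taxes also remains $O(\log^*N)$. In this case $g$ is piecewise linear. If $s^+$ is the right end of the piece containing a regular point $s$, then $s^+q^*$ is the output of a restricted outcome with profit at least $\pi(s)$. In particular, $\Pi$ is unchanged. Add the condition $s^+\le\theta_i$ to Definition 3, and use $s^+$ in place of $s$ in Section 2.2. The added condition excludes at most one piece per level, on which $g$ increases by at most $\Pi$. Lemma 1 thus holds with $4\ln t+L$ in place of $4\ln t$, and the loss is at most $(2+o(1))\log^*N$.

Second, the welfare function of [14] is profit plus $\sum_jw_j\ln(1+b_j-p\cdot d_j)$. It never exceeds $G$. On outcomes with nonnegative profit it is at least $\kappa G$, where $\kappa=\ln(1+\bar b)/\bar b$. These outcomes include the producer's choice and an efficient outcome. Our upper bounds therefore change by a factor of at most $1/\kappa$, which is constant for bounded valuations. Our lower bounds persist, because scaling down all valuations and costs makes $\kappa$ arbitrarily close to 1.

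## 4 Analysis of European Regulation

We now turn to the ceiling regulations (1). The upper bounds use only strict ceilings and the unregulated market. The lower bounds allow arbitrary tax levels.

### 4.1 One Item Type

Let $\lambda=\sqrt{\ln N}$. For $i=0,\dots,\lfloor\lambda\rfloor$, let $\alpha_i$ be the largest price at which the customers who can afford their contracts have total demand at least $e^{i\lambda}$.

Given $c$, choose $i$ with $e^{i\lambda}\le q^*<e^{(i+1)\lambda}$. Then $\alpha_i>c$. Under the strict ceiling $\alpha_i$, the producer can earn at least $(\alpha_i-c)e^{i\lambda}>0$. His choice therefore satisfies $c<p\le\alpha_i$ and $e^{i\lambda}\le q\le q^*$. By (2), its welfare is at least $g(e^{-\lambda})\ge1-\lambda W_0(c)$. Certificate (U) bounds the loss by $2\lambda+1$.

For the lower bound, take the block market with $K\ge2$, $R_i=K^i$, $\Delta_i=R_i/Q_{i-1}$ and $Q_i=4^KQ_{i-1}$. By (B2) and (B3), $\mathrm{OPT}_i\le6K^{i+1}$ for $i\ge0$, and $\mathrm{OPT}_i\ge K^{i+1}$ for $i\ge1$. If type $i$ chooses $q\le Q_{i-1}$, his welfare is at most
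$$\mathrm{OPT}_{i-1}+R_i\le7\,\mathrm{OPT}_i/K .$$

Fix $\alpha$ and $\tau$, and let $\beta_i=b_{Q_{i-1}}$. The outcome $(\beta_i,Q_{i-1})$ gives type $i$ the profit $R_i+R_{i-1}$. By (B1), this exceeds his profit at any larger output. We claim that he chooses $q>Q_{i-1}$ only if $c_i\le\alpha<\beta_i$.

- If $\alpha\ge\beta_i$, the outcome $(\beta_i,Q_{i-1})$ is untaxed, so he prefers it.
- If $\alpha<c_i$ and $\tau\ge1$, every positive output has negative payoff.
- If $\alpha<c_i$ and $\tau<1$, his payoff at a price $p\ge c_i$ is $(1-\tau)(p-c_i)q-\tau(c_i-\alpha)q$. He again prefers $(\beta_i,Q_{i-1})$, which has larger profit and smaller output.

Since $\beta_i<c_{i-2}$ for $i\ge2$, the ceiling lies in at most two of the intervals $[c_i,\beta_i)$. So (L) holds with $A=2+7=9$. As $N=4^{K^2}$, we have shown:

**Theorem 3.** *For one item type, the loss of ceiling regulations is $\Theta(\sqrt{\log N})$.*

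### 4.2 Two or More Item Types

The upper bound is (4). For the lower bound, we use two item types and $K\ge2$ groups of $4^K$ customers each. Every customer in group $i$ has demand $d^i=(1,i)$. With $a_i=5(2iK-i^2)$, the valuations in this group are
$$a_i+2,\quad a_i+\tfrac12,\quad a_i+\tfrac13,\quad\dots,\quad a_i+4^{-K}.$$
Type $i$ has costs $c_i=5\,(i^2,\ 2(K-i))$, so that
$$c_i\cdot d^l=a_l+5(i-l)^2 .$$
Outside group $i$, his cost of a contract exceeds its valuation by at least 3. Group $i$ gives $\mathrm{OPT}(c_i)\ge K$.

Fix a ceiling regulation. Suppose that type $i$ chooses prices $p$ and sells $z>2$ contracts to group $i$. His margin $y=p\cdot d^i-a_i$ is then at most $1/z$, so this group yields profit at most 1. Since his payoff is nonnegative, we have $y\ge0$, and no customer outside group $i$ is served in full. Hence $p\cdot d^l\ge a_l+2$ for all $l\ne i$. Taking $l=i\pm1$ gives

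$$p_2>10(K-i)-5\quad\text{if }i<K,\qquad p_2<10(K-i)+5\quad\text{if }i>1. \tag{8}$$

We claim that $|p_2-\alpha_2|<2$. Let $x$ be the tax on one contract of group $i$. The producer's payoff is at most $zy-zx\le1-2x$. He could instead raise $p_2$ by $(2-y)/i\le2$ and serve only the first customer of group $i$, for a profit of 2. If $p_2\le\alpha_2-2$, the tax per contract does not change. If $p_2\ge\alpha_2+2$, it at most doubles. In both cases his payoff would rise to at least $2-2x$, which proves the claim.

By (8), the inequality $|p_2-\alpha_2|<2$ can hold for at most two types with $z>2$. Every other type has $z\le2$ and generates welfare at most $5/2$. So (L) holds with $A=9/2$. The size of the market is $4^KK(K+1)/2$, and we obtain:

**Theorem 4.** *For two or more item types, the loss of ceiling regulations is $\Theta(\log N)$.*

## 5 Regulation with Constant Loss

The loss in Theorem 1 arises because the government must select one level before the producer moves. We now run all levels together.

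### 5.1 Lotteries over Prices

In a *menu regulation*, the government offers pairs that consist of a lottery over outcomes and a nonnegative lump-sum tax. Exit at no tax is always offered. The producer commits to a pair that maximizes his expected payoff, and then the lottery is drawn.

We use the levels of Section 2.1 with $t=30$. Put $\nu=4\ln30<13.7$, $\omega_i=t_i^{-1}$ and $\eta_i=t_i^{-3}$.

**Definition 5.** *A* declaration *at level $i$ is a pair of outcomes $(p,q)$ and $(p',q/\theta_i)$. Its* entitlement *is*
$$\rho=\min\big\{\omega_i\,p\cdot q+(1-\omega_i)\,p'\cdot q,\ \ \eta_iB(q)+(1-\eta_i)\,p'\cdot q\big\}.$$
*Its* long form *puts weight 1 on $(p,q)$. Its* short form *puts weight $\omega_i$ on $(p,q)$ and weight $(1-\omega_i)\theta_i$ on $(p',q/\theta_i)$.*

Applying (M2) at both outcomes gives $p'\cdot q\le p\cdot q$. Both forms therefore have weighted output $q$ and weighted revenue at least $\rho$. The short form has total weight at most $2/t_i$.

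A *plan* $P$ consists of an arbitrary outcome $(p^0,q^0)$ and one declaration for each level $i$, with output $q^i$ and entitlement $\rho_i$. For each level $h$, it defines a lottery $\Lambda_h$ as follows. Put weight $\nu$ on $(p^0,q^0)$. Use declaration $h$ in long form and all others in short form. The total weight is at most $\nu+1+1/12<15$. Put the remaining weight up to 15 on an exit, and divide by 15.

Whichever level $h$ is used, the expected output equals $q(P)$ and the expected revenue is at least $\rho(P)$, where

$$q(P)=\frac1{15}\Big(\nu q^0+\sum_iq^i\Big),\qquad\rho(P)=\frac1{15}\Big(\nu\,p^0\cdot q^0+\sum_i\rho_i\Big). \tag{9}$$

For each plan, the government offers a lottery $\Lambda_h$ with the largest expected gross benefit. The tax is its expected revenue minus $\rho(P)$. This menu does not depend on $c$. Since all $\Lambda_h$ have the same expected output, the offered one also has the largest expected welfare.

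The producer maximizes $\rho(P)-c\cdot q(P)$, and this problem separates. He chooses $(p^0,q^0)$ with profit $\Pi$. At each level $i$ he maximizes $u_i=\rho_i-c\cdot q^i$, which for a given declaration equals

$$\min\big\{\omega_i(p-c)\cdot q+(1-\omega_i)(p'-c)\cdot q,\ \ \eta_iG(q)+(1-\eta_i)(p'-c)\cdot q\big\}. \tag{10}$$

The maximum exists by (M1). It is nonnegative, because two exits form a declaration.

Let $s$ be profitable at level $i$. A declaration with $q=sq^*$ exists by (M1). It has $(p'-c)\cdot q\ge0$, because $s/\theta_i<1$. Its value (10) is thus at least $\min\{\omega_it_i^{-2},\eta_ig(s)\}=\eta_ig(s)$.

Every declaration has $(p'-c)\cdot q\le\theta_i\Pi\le\theta_i$. The chosen one therefore satisfies $\eta_iG(q^i)+\theta_i\ge\eta_ig(s)$, that is, $G(q^i)\ge g(s)-1/t_i$. Moreover, $G(q^h)\ge u_h\ge0$ at every level. Hence $\sup_hG(q^h)\ge\gamma-1/t$.

Welfare is at least profit, so each short form contributes weighted welfare at least $u_i\ge0$. By Lemma 1,

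$$\sup_h\ \mathbb E_{\Lambda_h}[G]\ \ge\ \frac{\nu\Pi+\gamma-1/t}{15}\ \ge\ \frac{1-6/30}{15}\ >\ \frac1{19}. \tag{11}$$

This establishes the following theorem.

**Theorem 5.** *Every market has a menu regulation, without subsidies, under which a risk-neutral producer generates expected welfare at least $\mathrm{OPT}(c)/19$ for every cost vector $c$.*

### 5.2 Concave Revenue

A *smooth market* is given by a concave, continuously differentiable function $B$ on $[0,N]^m$ with $B(0)=0$. Its outcomes are the pairs $(\nabla B(q),q)$, and $q^*$ is any maximizer of $G$. We assume that the revenue $R(q)=q\cdot\nabla B(q)$ is concave, as [19] does for one item type.

Properties (M1) and (M2) hold, and hence so does (2). We use infinitely many levels. Lemma 1 remains valid, since $g(\theta_i)\to0$ replaces the use of (3). The output and the entitlement at level $i$ are $O(\theta_i)$, so the series in (9) converge uniformly. Thus $q(P)$ and $\rho(P)$ are continuous on the space of plans, which is compact in the product topology. The derivation of (11) is unchanged.

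Jensen's inequality, applied to any $\Lambda_h$, gives $R(q(P))\ge\rho(P)$. We may therefore define the nonnegative function
$$T(q)=R(q)-\max\{\rho(P):\ q(P)=q\},$$
with $T(q)=\infty$ if there is no such plan. It is lower semicontinuous by compactness, and the plan consisting of exits gives $T(0)=0$. So $T$ is a tax.

Under $T$, the producer chooses the output $q(P)$ of a plan that maximizes $\rho(P)-c\cdot q(P)$. By concavity of $G$, we have $G(q(P))\ge\mathbb E_{\Lambda_h}[G]$ for every $h$. Hence the bound (11) applies.

Laws have no such guarantee. Take $m=1$ and $N=\exp(2^K)$. Let $B'(q)=2-q$ on $[0,1]$ and $B'(q)=1/q$ on $[1,N]$. Revenue is concave and equals 1 on $[1,N]$, where $B(q)=3/2+\ln q$. The costs $c_i=\exp(-2^i)$, for $1\le i\le K$, have $\mathrm{OPT}(c_i)\ge2^i$.

Given a law, let $z$ be the smallest permitted output in $[1,N]$, if there is one. Type $i$ chooses either an output below 1 or the output $z$. He chooses $z$ only if $c_iz\le1$, that is, if $\ln z\le2^i$. The sum in (L) is therefore at most
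$$\sum_i\frac{3/2}{2^i}+\sum_{i:\,2^i\ge\ln z}\frac{\ln z}{2^i}\le\frac72 .$$
Since $K$ is arbitrary, we conclude:

**Theorem 6.** *Every smooth market with concave revenue, with any number of item types, has a tax $T$ with $W_T(c)\ge\mathrm{OPT}(c)/19$ for all cost vectors $c$. The loss of laws on these markets is unbounded, already for one item type.*

## 6 Conclusion

With known demand and private constant unit costs, ceilings, laws and taxes have different orders of worst-case loss. For laws and taxes, the order does not depend on the number of item types. The tax that attains the optimal order caps revenue at a function of output, and that function is computed from demand alone.

On the economic side, the results support the preference for taxation suggested in [14], but a linear tax above a ceiling does not deliver the worst-case improvement. For several item types, our upper bounds use the rationing and free disposal of Definition 1. We do not know whether they hold without these assumptions. Fixed costs and the best constants in Theorems 5 and 6 also remain open. Finally, like [14], we assume that the producer optimizes exactly, although his problem is computationally hard when the number of item types is unbounded [13].
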